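# Trading Rational and Crash Players for Byzantine Players: Exact Thresholds for Deterministic Protocols in Partial Synchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranchal-Pedrosa and Gramoli showed that, for partially synchronous consensus without baiting, tolerance to one rational and one crash player can be traded for tolerance to one Byzantine player. They conjectured that the trade needs no cryptography. We determine exactly when it is possible for *every* decision task. We consider deterministic protocols without baiting, run by $n>2t$ players over reliable channels. Given a protocol that tolerates $k\ge1$ rational and $t\ge1$ crash players, we trade $\min(k,t)$ pairs.

Our first result is an impossibility. For one explicit task, the trade fails even with signatures if $n\le 2t+k/2$ and $n<3t$. Without signatures it also fails if $n\le k+t+\min(k,t)$.

Our second result is a construction that makes the trade for every task in all remaining cases, using ideal signatures where signatures are allowed. For $k=t$, the exact threshold is thus $n>5t/2$ with signatures and $n>3t$ without them. The trade extends beyond one third of Byzantine players, but the conjecture does not extend to general tasks.

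## 1 Introduction

A Byzantine player can attack safety by lying and termination by keeping silent. A rational player who profits from forks threatens only safety, and a crash player threatens only termination. Ranchal-Pedrosa and Gramoli [1] turned this observation into an exchange rate for consensus in partial synchrony.

In one direction, a protocol that tolerates $t$ Byzantine players tolerates $t$ rational and $t$ crash players [1, Lemma 4.1]. In the other, a protocol that tolerates $k$ rational and $t$ crash players without baiting (rewards for betraying a coalition) yields one that tolerates $\min(k,t)$ Byzantine players along with the leftover rational or crash players [1, Lemma 4.4, Theorems 4.5 and 4.7]. They call the new protocol a *BFT-extension*. They build it with signatures and conjecture that cryptography can be avoided.

For consensus, the existence of a Byzantine-tolerant protocol is no surprise. As they remark, the hypothesis forces $n>k+2t$, and such protocols are known in that range. However, their construction is generic in spirit, and many tasks remain solvable when a coalition is large enough to fork. A task may, for instance, bound the number of branches or ask each player to name others who share its branch. For such tasks, we ask whether the exchange rate still holds and whether it needs cryptography.

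**Our result.** We answer both questions for deterministic protocols without baiting, assuming $n>2t$, reliable channels and ideal signatures. Let $k,t\ge1$ and $s=\min(k,t)$. The trade is possible for every task exactly under the following conditions (Theorem 4.7).

| | General case | Case $k=t$ |
|---|---|---|
| With signatures | $n>2t+k/2$ **or** $n\ge 3t$ | $n>5t/2$ |
| Without signatures | $n>2t+k/2$ **and** $n>k+t+s$ | $n>3t$ |

A single task gives all the lower bounds. With one Byzantine player out of three, it is solvable with signatures and unsolvable without them. With two out of five, it is unsolvable even with signatures, although it tolerates two crash players and any number of rational players.

These bounds do not contradict the statements of [1] about consensus. They show that the task-independent form of the conjecture is false in general. The table also shows that this form is true whenever $k\le 2t/3$.

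The construction simulates the given protocol. After a fork it does not restart, since outputs cannot be withdrawn, and it does not drop the equivocators from the simulation, since a branch may need them to terminate. Instead, it completes each branch with its own simulated copies of the equivocators. To the given protocol, this looks like an attack by a rational coalition, which it withstands by assumption.

### 1.1 Related work

Generic translations from crash to Byzantine faults without synchrony go back to Bracha [8] and Coan [9], with later versions by Imbs et al. [10] and Dolev and Gafni [11]. They assume only crash tolerance of the given protocol, and they require at least $n>3t$. Clement et al. [12] reach $n>2t$ using a trusted non-equivocation mechanism and transferable authentication. Civit et al. [13] make protocols for general tasks accountable, but do not raise the number of faults under which they terminate.

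Malkhi et al. [7] and the Basilic protocols [3] separate faults against safety from faults against termination. TRAP [2] and SNARE [5] deter larger rational coalitions by baiting. These works concern consensus and replication. Li and Mazières [14] study the consistency that survives a fork. Bouzid et al. [20] show that Byzantine $\ell$-set agreement requires $n>2t+t/\ell$. Partition arguments of that kind also apply to rational coalitions, so they do not separate the two fault models.

ZLB [4], SNARE [5], and Lewis-Pye and Roughgarden [6] respond to a fork by running a second consensus without the exposed players. We borrow this idea. We also use a single-shot form of Simplex, due to Chan and Pass [16], and a variant of the authenticated broadcast of Srikanth and Toueg [15]. Our separating task is a variant of agreement on a common subset [21], and our main lower bound is a chain argument in the style of the two generals problem [17].

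We know of no earlier translation for arbitrary tasks that terminates with $n/3$ or more Byzantine players in partial synchrony using only signatures, and of no matching lower bound.

### 1.2 Roadmap

Section 2 gives the model. Section 3 proves the lower bounds. Section 4 gives the matching construction, and Section 5 concludes.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players, with $k,t\ge1$ and $n>2t$. Throughout,
$$h=n-t,\qquad d=n-2t,\qquad s=\min(k,t).$$
A *quorum* is a set of at least $h$ players. Any two quorums share at least $d$ players.

**Executions.** Players communicate over authenticated pairwise channels. As in [1], a scheduler repeatedly picks a player and some messages in transit to it. The player then *moves*: it receives those messages, sends finitely many messages, and may produce its single irrevocable output. It may keep participating afterwards. Time is the number of moves made so far.

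Protocols are deterministic. The *history* of a player is empty if it has not moved. Otherwise it consists of its input and of what it received in each of its moves.

**Failure model.** An execution has a set $F$ of *deviants*, who act arbitrarily and share what they know. The other players are *compliant*. A compliant player may crash, in which case it sends only some of the messages of its last move. It is *correct* if it never crashes.

A *run* is an infinite execution with a bound $\Delta$, unknown to the players, such that:

- each correct player moves at least once in every $\Delta$ time units;
- each message sent to a correct player is received within $\Delta$ time units, even if its sender later crashes.

A run is *admissible* if $|F|\le s$ and at least $h$ players are correct.

**Cryptography.** Signatures, when allowed, are ideal. Deviants can sign for one another, but can use a compliant player's signature only after one of them has received it. In the model without signatures, deviants can send any message.

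**Tasks.** A *task* is a predicate on $F$, the inputs of the compliant players, and the outputs they have produced so far. It must remain true when outputs are erased. Inputs and outputs contain no signatures. A protocol is *$k$-safe* if the predicate holds in every finite execution with $|F|\le k$. Crashes do not affect safety, because an unsent message could equally be delayed.

**Rational players.** We use the utilities of [1], with violating the task in place of causing a disagreement. A coalition prefers a violation to normal termination, and normal termination to non-termination. There are no deposits or rewards. The equilibrium condition of [1] ranges over all schedulers, so a coalition has a profitable deviation exactly when it can violate the task under some scheduler. We therefore use the following definitions.

**Definition 2.1.** A protocol is *$(k,t)$-crash-robust* if it is $k$-safe and all correct players output in every run with no deviants and at most $t$ crashes.

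**Definition 2.2.** A protocol is *$(k,t)$-BFT* if it is $k$-safe and all correct players output in every admissible run.

A $(k,t)$-BFT protocol tolerates $s$ Byzantine, $k-s$ rational and $t-s$ crash players. This corresponds to $(k-t,t)$-robustness in [1] when $k\ge t$, and to $(t-k,k)$-immunity when $k\le t$. Every $(k,t)$-BFT protocol is $(k,t)$-crash-robust. We study the converse at the level of tasks.

Both of our results use the following lemma.

**Lemma 2.1 (merging).** *Let $e_1,\dots,e_m$ be finite crash-free executions of a protocol, all of whose deviants lie in $F$. Suppose that, for each $j\notin F$, the histories of $j$ in these executions form a chain under the prefix order. Then there is a finite execution with deviant set $F$ in which each $j\notin F$ has the longest of its histories. This holds with or without signatures.*

*Proof.* Replay $e_1,\dots,e_m$ in order. Members of $F$ send the messages they sent in the execution being replayed. A move of $j\notin F$ is skipped if the current history of $j$ already contains it.

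Consider a move of $j\notin F$ in $e_\ell$ that is not skipped. So far, $j$ has received exactly what it had received at this point of $e_\ell$. Each sender in $F$ has repeated its earlier messages of $e_\ell$. Each sender outside $F$ has a history extending its history at this point of $e_\ell$, so it too has sent its earlier messages. Hence the messages that $j$ must receive are in transit.

Finally, let the members of $F$ receive all messages in transit to them before each of their replayed moves. They then know every signature that they knew at the corresponding point of $e_\ell$. ∎

## 3 Impossibility results

Our task asks each player to decide a set of inputs and to name a quorum of witnesses who will not decide differently.

Inputs are bits. A *roster* is a partial map from $N$ to $\{0,1\}$ whose domain is a quorum. Two rosters are *compatible* if they agree wherever both are defined. We write $0^P$ and $1^P$ for the constant rosters with domain $P$.

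**Definition 3.1 (witnessed subset).** Each player $i$ outputs two rosters, its *decision* $x_i$ and its *witnesses* $w_i$. For all compliant $i,j$ such that $i$ has output:

1. *Validity.* Each of $x_i(j)$ and $w_i(j)$, if defined, is the input of $j$.
2. *Witnessing.* If $j\in\operatorname{dom}w_i$ and $j$ has output, then $x_j=x_i$.
3. *Consistency.* If $j\in\operatorname{dom}x_i$ and $j$ has output, then $x_j$ is compatible with $x_i$.

**Lemma 3.1.** *For every $k$, witnessed subset has a $(k,t)$-crash-robust protocol without signatures.*

*Proof.* For $n>2t$ there is a signature-free, partially synchronous consensus protocol that tolerates $t$ crashes [18, 19]. Every decision is a proposal, and if all correct players eventually propose, they all decide the same value.

Player $i$ keeps a table $T_i$, a partial map that initially contains its own input. It sets $T_i(j)$ once, from the first table defined at $j$ that it receives from $j$. In every move it sends its table to everyone.

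A roster $x\subseteq T_i$ is *backed* at $i$ if $i$ has received a table containing $x$ from each $j\in\operatorname{dom}x$. It is *twice backed* if $i$ has received two such tables from each. Player $i$ acts as follows.

1. It proposes its first twice-backed roster to consensus.
2. When consensus has returned a roster $x$ and $x$ is backed, it sends everyone its only vote, for $x$.
3. When it has voted for $x$ and has votes for $x$ from a quorum $W\subseteq\operatorname{dom}T_i$, it outputs $x_i=x$ and $w_i=T_i|_W$.

Safety does not depend on what consensus returns. Validity holds because $x_i,w_i\subseteq T_i$. Witnessing holds because a compliant player votes once and decides only its vote. For consistency, a compliant $j\in\operatorname{dom}x_i$ has both $x_i\subseteq T_j$ and $x_j\subseteq T_j$.

Now suppose there are no deviants and at most $t$ crashes. The roster of the correct players' inputs becomes twice backed at every correct player. So they all propose, and all obtain the same $x$.

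Some player found $x$ twice backed. Thus each $j\in\operatorname{dom}x$ sent a table containing $x$ in a move that was not its last, and this table reaches all correct players. They all find $x$ backed, vote for it, and output. ∎

For the next two lemmas, suppose that a $(k,t)$-BFT protocol solves witnessed subset. We use three facts about it.

- **(F1)** With at most $k$ deviants, a compliant player that has not moved is in the domain of no roster output by a compliant player. Otherwise, flipping its input would violate validity in one of two executions.
- **(F2)** Take a finite crash-free execution with at most $s$ deviants, and a quorum $L$ of compliant players. The execution can be extended by moves of $L$ alone until all of $L$ has output. Indeed, stopping everyone else and scheduling $L$ in round robin with full delivery gives an admissible run. We call this *finishing with $L$*.
- **(F3)** If $|P|=h$ and all members of $P$ have input $v$, finishing the empty execution with $P$ makes them all decide $v^P$. This follows from (F1) and validity.

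**Lemma 3.2.** *Witnessed subset has no $(k,t)$-BFT protocol in either of these cases:*

1. *signatures are allowed, $2d\le k$ and $d<t$;*
2. *signatures are not allowed and $h\le 2s$.*

*Proof.* Choose disjoint sets $A,B,C$ and subsets $E\subseteq B$ and $C'\subseteq C$ with the following sizes. The last column defines the set $F$.

| | $A$ | $B$ | $C$ | $E$ | $C'$ | $F$ |
|---|---|---|---|---|---|---|
| Case 1 | $d$ | $t$ | $t$ | $d$ | $d$ | $E\cup C'$ |
| Case 2 | $\lceil h/2\rceil$ | $\lfloor h/2\rfloor$ | $\lceil h/2\rceil$ | $\lfloor h/2\rfloor$ | $\lceil h/2\rceil$ | $C$ |

These sets fit in $N$; in Case 2 this is because $\lceil h/2\rceil\le s\le t$. In both cases:

- the sets $P=A\cup B$, $E\cup C$ and $B\cup C'$ have size $h$, and $A\cup C$ is a quorum;
- $1\le|E|\le s$ and $|F|\le k$;
- we can fix players $a\in A$ and $b\in B\setminus F$.

By (F3), there is an execution $\rho$ in which only $P$ moves and all of $P$ decides $0^P$. Likewise, there is an execution $\gamma$ in which only $E\cup C$ moves and all of it decides $1^{E\cup C}$. Let $m$ be the length of $\rho$, and let $\rho_r$ consist of its first $r$ moves. For $0\le r\le m$, define two executions.

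- In $\alpha_r$, the deviants are $E$. First $\gamma$ is played, with $E$ omitting its messages to players outside $E\cup C$. Then $\rho_r$ is played, with the members of $E$ acting as fresh players with input $0$. Then we finish with $A\cup C$.
- In $\beta_r$, nobody deviates. We play $\rho_r$ and finish with $B\cup C'$, where the members of $C'$ have input $1$.

We first show:

> $(*)$ If the decision of $a$ in $\alpha_r$ is compatible with $0^P$, then $\operatorname{dom}w_a=P$.

Such a decision differs from $1^{E\cup C}$, since $E$ is a nonempty subset of $P$. The members of $C$ are compliant in $\alpha_r$ and decide $1^{E\cup C}$, so none of them is a witness of $a$. By (F1), no player outside $P\cup C$ is a witness either. As $|P|=h$, this proves $(*)$.

Call $\alpha_r$ and $\beta_r$ *linked*. For $r<m$, also link $\alpha_{r+1}$ with $\beta_r$ if move $r+1$ of $\rho$ belongs to a member of $A$, and link $\alpha_r$ with $\beta_{r+1}$ otherwise. These links connect all the executions.

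We claim that every linked pair $(\alpha,\beta)$ can be merged into one execution with deviant set $F$. By the choice of links:

- a member of $A$ has a history in $\beta$ that is a prefix of its history in $\alpha$;
- a member of $B$ has a history in the $\rho$-part of $\alpha$ that is a prefix of its history in $\beta$;
- members of $C\setminus C'$ do not move in $\beta$.

In Case 1, members of $B\setminus E$ move only in the $\rho$-part of $\alpha$, so Lemma 2.1 applies directly.

In Case 2, first modify $\alpha$. Delete the moves of $E=B$ in $\gamma$, regard $B$ as compliant, and let the members of $C$ be deviants who send the same messages as before. This is possible without signatures, and it preserves the histories of $A$. Now Lemma 2.1 applies, and the claim follows.

In the merged execution, $a$ and $b$ are compliant. Player $a$ outputs as in $\alpha$, and $b$ outputs as in $\beta$. If $x_a=0^P$, then $(*)$ and witnessing give $x_b=0^P$. Conversely, if $x_b=0^P$, then $a\in\operatorname{dom}x_b$, so $x_a$ is compatible with $0^P$ by consistency. Then $(*)$ and witnessing give $x_a=x_b=0^P$.

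Thus, across every link, $a$ decides $0^P$ in $\alpha$ if and only if $b$ decides $0^P$ in $\beta$. Since $b$ decides $0^P$ in $\beta_m$, it does so in $\beta_0$. But $a\in P$ never moves in $\beta_0$, contradicting (F1). ∎

**Lemma 3.3.** *If $3t<n\le k+2t$, witnessed subset has no $(k,t)$-BFT protocol without signatures.*

*Proof.* Here $t<d\le k$, so $s=t$. Partition $N$ into $A,B,C$ of sizes $d,t,t$. By (F3), let $P=A\cup B$ decide $0^P$, with the members of $B$ deviating only by omitting their messages to $C$. Then finish with $A\cup C$.

Take $c\in C$. It has at least $h>2t$ witnesses, so one of them lies in $A$. Hence $c$ decides $0^P$.

The members of $C$ have heard only from $A\cup C$. They therefore have the same histories in an execution where $B$ is compliant and never moves, while the $d\le k$ members of $A$ deviate and replay their messages. This contradicts (F1). ∎

**Theorem 3.4.** *Let $k,t\ge1$ and $n>2t$. Witnessed subset has a signature-free $(k,t)$-crash-robust protocol, but it has no $(k,t)$-BFT protocol*

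1. *with signatures, if $n\le2t+k/2$ and $n<3t$;*
2. *without signatures, if $n\le 2t+k/2$ or $n\le k+t+s$.*

*Proof.* Lemma 3.1 gives the protocol, and part 1 is Case 1 of Lemma 3.2.

For part 2, suppose first that $h\le k+s$. If $h\le2s$, use Case 2 of Lemma 3.2. Otherwise $k>s$, so $s=t$ and Lemma 3.3 applies.

Suppose instead that $h>k+s$ and $2d\le k$. Then $s\ne t$, since $s=t$ would give $d>k$. Hence $d<k<t$, and part 1 applies. ∎

## 4 Matching the bounds: a BFT-extension for every task

Fix a task and a $(k,t)$-crash-robust protocol $\vec\sigma$ for it. In Sections 4.1–4.4, executions have at most $k$ deviants, and we assume
$$2d>k\quad\text{or}\quad d\ge t.\tag{1}$$

### 4.1 Publishing statements

Players communicate only by *publishing* messages. A *statement* is a message together with the name of its publisher. Each player *holds* a finite, growing set of statements. We need two properties.

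- **(P1)** If a compliant player holds a statement of a compliant player $j$, then $j$ published it.
- **(P2)** Each admissible run has a bound $\delta$ such that any statement published or held by a correct player at time $\tau$ is held by all correct players at time $\tau+\delta$.

**Lemma 4.1.** *Publishing can be implemented with signatures. If $h>k+s$, it can be implemented without them.*

*Proof.* With signatures, players sign what they publish and send every new signed statement to everyone.

Without signatures, we add one step to the broadcast of [15]. To publish $y$, player $j$ sends $\mathrm{init}(y)$ to everyone. A player sends $\mathrm{echo}(j,y)$ to everyone, once, on receiving $\mathrm{init}(y)$ from $j$ or $\mathrm{echo}(j,y)$ from $k+1$ players. In its next move it sends $\mathrm{done}(j,y)$ to everyone. It holds the statement once it has $\mathrm{done}(j,y)$ from $k+s+1$ players.

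A held statement was echoed by a compliant player, and the first compliant echo was caused by an init from $j$. This gives (P1).

For (P2), suppose a correct player holds a statement in an admissible run. At least $k+1$ of its done messages came from compliant players. Their echo moves were not their last, so those echoes reach all correct players. All correct players then send echo and done, and there are at least $h\ge k+s+1$ of them. The same happens when a correct player publishes. So $\delta=3\Delta$ suffices. ∎

In what follows, a player applies all enabled rules in each move.

### 4.2 Agreement or exposure

We use many instances of a single-shot form of Simplex [16]. We give full proofs because we need termination even when there are enough deviants to break agreement.

An instance has views $u=1,2,\dots$, with leaders in round robin. Its messages are $\mathrm{propose}(u,v)$, $\mathrm{vote}(u,v)$, $\mathrm{commit}(u)$ and $\mathrm{skip}(u)$, each tagged with the instance. Two messages of the same instance and view *clash* if they are votes for different values, or a commit and a skip. Compliant players never publish clashing messages.

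The following notions are relative to a set $M$ of statements. A player evaluates them on the set it holds.

A player is *exposed* if $M$ contains two clashing messages from it. A quorum is *clean* if at least $d$ exposed players lie outside it. Each instance is designated *ordinary* or *clean*. It also comes with a notion of *valid* value that is preserved as $M$ grows.

- A message is *certified* if $M$ contains it from every member of some quorum. In a clean instance, that quorum must be clean.
- A valid value $v$ is *eligible* in view $u$ if there is $0\le u_0<u$ such that $\mathrm{skip}(u')$ is certified for all $u_0<u'<u$, and either $u_0=0$ or $v$ is prepared in view $u_0$.
- A value $v$ is *prepared* in view $u$ if it is eligible there and $\mathrm{vote}(u,v)$ is certified.
- A value is *chosen* if it is prepared in a view $u$ for which $\mathrm{commit}(u)$ is certified.
- View $u$ is *over* if some value is prepared in it or $\mathrm{skip}(u)$ is certified.

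All these properties are preserved as $M$ grows. By (P2), in an admissible run they spread among correct players within time $\delta$.

A player that has joined the instance enters view $u$ once some value is valid and all earlier views are over. From then on it follows these rules for view $u$, even after entering later views.

1. If it is the leader, it proposes one eligible value. It can take a value from the latest earlier view in which one is prepared, or any valid value if there is no such view.
2. It votes once, for the first value that the leader has proposed in this view and that it finds eligible.
3. When a value is prepared in view $u$, it publishes $\mathrm{commit}(u)$, unless it has published $\mathrm{skip}(u)$.
4. When it has made $u$ moves since entering, it publishes $\mathrm{skip}(u)$, unless it has published $\mathrm{commit}(u)$.

A player is *alarmed* once at least $d$ players are exposed for it. By (P1), only deviants can be exposed for a compliant player.

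**Lemma 4.2.** *If two different values of an instance are chosen in $M$, then two clashing messages are certified in $M$. In particular, at least $d$ players are exposed.*

*Proof.* Let $v\ne v'$ be chosen through views $u\le u'$. Let $u''$ be the least view, at or after $u$, in which $v'$ is prepared. If $u''=u$, then two votes of view $u$ are certified. Otherwise, by minimality, the eligibility of $v'$ in view $u''$ uses some $u_0<u$. Then $\mathrm{skip}(u)$ is certified, as is $\mathrm{commit}(u)$. In either case the two quorums share at least $d$ players. ∎

**Lemma 4.3.** *In an admissible run, suppose that all correct players join an instance and stay in it, and that some value becomes valid for one of them. If the instance is clean, suppose also that one of them is alarmed. Then eventually a value is chosen for every correct player.*

*Proof.* From some time $\tau_0$ on, every correct player has joined, has a valid value, and counts the set of correct players as a quorum of the required kind.

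By induction, all correct players enter every view. If one of them sees a value prepared in view $u$, they all do. Otherwise they all skip view $u$. Either way the view is eventually over for all of them.

Only finitely many views are entered by time $\tau_0$. Take a later view $u>3\delta$ with a correct leader, and let $\tau$ be the first time a correct player enters it. By $\tau+\delta$, all correct players have entered and the leader has proposed. By $\tau+2\delta$, they have all voted for its proposal. By $\tau+3\delta$, it is prepared for all of them. None has skipped yet, so they all commit. ∎

Condition (1) is used only through the next lemma.

**Lemma 4.4.** *Let $M$ be the union of the sets held by the compliant players. A quorum $R$ that is clean in $M$ shares a compliant player with every quorum $Q\not\subseteq F$. At most one value of a clean instance is chosen in $M$.*

*Proof.* By (P1), at least $d$ deviants lie outside $R$. If $2d>k$, then
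$$|R\cap F|\le k-d<d\le|R\cap Q|.$$
If $d\ge t$, then all of the at most $t$ players outside $R$ are deviants, so $R$ contains every compliant player. This proves the first claim.

In both cases $R$ itself contains a compliant player. Hence any two clean quorums share one, and they cannot certify clashing messages. Lemma 4.2 gives the second claim. ∎

### 4.3 From a crash-robust protocol to a BFT protocol

**Virtual executions.** A *schedule* is a sequence of pairs $(j,z)$, each consisting of a player and an input. It defines a *virtual execution* of $\vec\sigma$ without deviants, in which each pair is a move of $j$.

The input of $j$ is the one in its first pair. In its first move, $j$ receives nothing. In each later move, it receives the undelivered messages that were sent to it *up to and including its previous move*. Anyone can compute this execution from the schedule, treating any signatures of $\vec\sigma$ as formal symbols. Two properties follow.

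- **(V1)** The history of $j$ at its first move after a prefix $\mu$ depends only on $\mu$ and on the input of $j$.
- **(V2)** If a finite schedule is followed by an infinite round robin of a quorum $G$, all members of $G$ output. Indeed, this is a run without deviants and with at most $t$ crashes.

To *complete* a schedule with $G$ is to append rounds of $G$ in index order, at least one, until all members of $G$ have output. By (V2), finitely many rounds suffice.

**Logs.** A *log* is a finite sequence of entries, one per slot. Each slot has an owner $j$, and its entry is either a *move* $(j,z)$ or a *miss*. Deleting the misses gives a schedule, and hence a virtual execution. We write $\preceq$ for the prefix order.

Owners are determined by the log as follows. Initially all players are *active*, and player $1$ owns the first slot. A miss makes its owner inactive. After each entry, if fewer than $h$ players are active or all active players have a virtual output, the current *epoch* ends and everyone becomes active again. The next slot belongs to the next active player in cyclic order.

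Let $j$ own the slot after the log $\lambda$. Let $\mu$ be the prefix of $\lambda$ that ends with the last move of $j$, or the empty log $\varnothing$ if $j$ has not moved.

- The move $(j,z)$ is valid after $\lambda$ if the statement $\mathrm{adopt}(\mu,z)$ of $j$ is held. We call this statement the *permit* of the move.
- A miss is valid after $\lambda$ if $\mathrm{late}(\lambda)$ is held from a quorum.

A log is valid if each entry is valid after the preceding prefix. For each log $\lambda$ there is an ordinary instance $I_\lambda$, whose valid values are the entries valid after $\lambda$.

We now describe the new protocol $\vec\sigma'$ for a player $i$ with input $z_i$.

**Normal phase.** The first action of $i$ is to adopt the empty log.

1. On adopting $\lambda$, it publishes $\mathrm{adopt}(\lambda,z_i)$ and joins $I_\lambda$. It stays in the instances it joined earlier.
2. If it has made $|\lambda|$ moves since adopting $\lambda$ and no move is valid after $\lambda$, it publishes $\mathrm{late}(\lambda)$.
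3. If $\lambda$ is its latest adopted log and an entry is chosen in $I_\lambda$, it picks one such entry $e$ and adopts $\lambda e$.
4. If it has adopted $\lambda$ and holds adopt statements for $\lambda$ from a quorum, it publishes $\mathrm{store}(\lambda)$.
5. If it has published $\mathrm{store}(\lambda)$, holds $\mathrm{store}(\lambda)$ from a quorum, and has a virtual output in $\lambda$, it outputs that value, unless it has already output.

When $i$ becomes alarmed, it leaves the normal phase for good. It publishes $\mathrm{report}(\lambda)$, where $\lambda$ is the longest log it has stored, or $\varnothing$ if there is none. It then starts the recovery phase.

**Recovery phase.** Player $i$ joins a clean instance $J_0$ whose values are *plans*. A plan consists of:

- one report from each member of a quorum $R$;
- for each log in these reports, one adopt statement for that log from each member of some quorum.

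The plan is valid if these statements are held, $R$ is clean, and the reported logs are valid.

A plan determines the following data. Let $\lambda_1,\dots,\lambda_m$ be its distinct maximal reported logs, in a fixed order. Let $Q_\ell$ be the quorum it lists for $\lambda_\ell$. For each player $j$, let $V_j$ consist of the adopt statements of $j$ that the plan lists for $\lambda_1,\dots,\lambda_m$, together with the permits of the moves of $j$ in these logs. Every log named in $V_j$ is a prefix of some $\lambda_\ell$.

If $V_j\ne\emptyset$, let $\mathrm{adopt}(\mu_j,\zeta_j)$ be a member of $V_j$ with a longest log, breaking ties by a fixed rule. Let $\ell(j)$ be the least index with $\mu_j\preceq\lambda_{\ell(j)}$. The *crew* of branch $\ell$ is
$$G_\ell=Q_\ell\cup\{j:V_j\ne\emptyset,\ \ell(j)=\ell\}.$$

When a plan is chosen, player $i$ computes, for each $\ell$, the schedule $S_\ell$ obtained by completing $\lambda_\ell$ with $G_\ell$, using the pairs $(j,\zeta_j)$. This computation is local, so silent crew members cannot block it.

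The remaining players are added through successive clean instances $J_1,J_2,\dots$. A valid value is a pair $(j,z)$ such that $j$ is in no crew yet and its statement $\mathrm{adopt}(\varnothing,z)$ is held. When $(j,z)$ is chosen, player $i$ sets $\zeta_j=z$, adds $j$ to $G_1$, completes $S_1$ with the enlarged crew, and joins the next instance.

Once $i$ belongs to a crew $G_\ell$, it outputs its virtual output in $S_\ell$, unless it has already output. It stays in all the recovery instances it joins.

### 4.4 Correctness

**Lemma 4.5.** *The protocol $\vec\sigma'$ is $k$-safe.*

*Proof.* Fix a finite execution with deviant set $F$. We will find finitely many virtual executions such that:

- **(a)** the real output of each compliant player that has output is its virtual output in one of them;
- **(b)** each compliant player has its real input whenever it moves in them, and its histories form a chain.

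Lemma 2.1 then gives an execution of $\vec\sigma$ with deviant set $F$, the real compliant inputs, and all the real compliant outputs. Since $\vec\sigma$ is $k$-safe and outputs may be erased, the task predicate holds.

Let $j$ be compliant. The logs it adopts form a chain and are valid for it. For each such log $\mu$, let $H_j(\mu)$ be the history of $j$ in the virtual execution of $\mu$ followed by $(j,z_j)$.

Suppose that $j$ moves in a log that is valid for some compliant player. By (P1), $j$ published all its permits, so its virtual input is $z_j$. By (V1), its history in that log is $H_j(\mu)$, where $\mu$ is the log named in the permit of its last move. Also by (V1), for logs adopted by $j$,
$$\mu\preceq\mu'\ \Longrightarrow\ H_j(\mu)\preceq H_j(\mu').\tag{2}$$

*Case 1: no plan is chosen for any compliant player.* Take the logs on which compliant players output. Then (a) is immediate, and (b) follows from (2).

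*Case 2: a plan is chosen for some compliant player.* By Lemma 4.4, applied to $J_0,J_1,\dots$ in turn, compliant players see the same chosen values. Take $S_1,\dots,S_m$ as computed by the compliant player furthest along in recovery. They extend the schedules computed by the others, so (a) holds for outputs made in recovery.

Suppose a compliant player $i$ output on a log $\lambda$ in the normal phase. The players from which it holds $\mathrm{store}(\lambda)$, together with $i$, form a quorum that is not contained in $F$. By Lemma 4.4, this quorum shares a compliant player with the clean quorum of the plan. That player stored $\lambda$ before reporting, so its report extends $\lambda$. Hence $\lambda\preceq\lambda_\ell$ for some $\ell$, which completes the proof of (a).

For (b), let $j$ be compliant. If $V_j=\emptyset$, then $j$ moves in no $\lambda_\ell$ and lies in no $Q_\ell$. It can move only in $S_1$, and by (P1) it does so with input $z_j$.

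Now let $V_j\ne\emptyset$. By (P1), $j$ published every statement in $V_j$. Thus $\zeta_j=z_j$, and every log named in $V_j$ is a prefix of $\mu_j$. If $j\in Q_\ell$, then
$$\lambda_\ell\preceq\mu_j\preceq\lambda_{\ell(j)},$$
so $\ell=\ell(j)$ by maximality. Therefore $j$ belongs to exactly one crew.

In $S_{\ell(j)}$, player $j$ moves after $\mu_j$, so its history extends $H_j(\mu_j)$ by (V1). In any other $S_\ell$, it moves only within $\lambda_\ell$. Its history there is either empty or equal to $H_j(\mu)$ for a log $\mu$ named in $V_j$. By (2), all these histories are prefixes of its history in $S_{\ell(j)}$. This proves (b). ∎

**Lemma 4.6.** *In every admissible run of $\vec\sigma'$, all correct players output.*

*Proof.* Suppose first that some correct player becomes alarmed. Then they all do, and they all report. Each nonempty log they report is valid for its reporter, who holds a quorum of adopt statements for it. The empty log is adopted by all correct players. By (P2), a plan built from their reports becomes valid, and by Lemma 4.3 some plan is chosen.

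By Lemma 4.4, the correct players agree in every recovery instance. As long as some correct $j$ is in no crew, $(j,z_j)$ becomes a valid value of the next instance, so that instance adds a player. After at most $n$ additions, every correct player is in a crew and has output.

Suppose now that no correct player is ever alarmed. By Lemma 4.2 and (P2), correct players never see different entries chosen in the same instance. Assume that they all adopt $\lambda$. Either a move becomes valid after $\lambda$ for one of them, or they all publish $\mathrm{late}(\lambda)$ and a miss becomes valid. By Lemma 4.3, an entry is chosen. By induction, the correct players adopt all prefixes of one infinite log.

Consider a prefix $\lambda$ with $|\lambda|>2\delta$ whose next slot has a correct owner $j$. Let $\tau$ be the first time a correct player adopts $\lambda$. By (P2), $j$ has adopted $\lambda$ and all its prefixes by $\tau+\delta$. So all correct players hold its permit by $\tau+2\delta$, and none of them publishes $\mathrm{late}(\lambda)$. Every quorum contains a correct player, so this slot is not a miss.

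Every epoch ends. Otherwise its active set would stabilize at a quorum that moves in round robin forever, and (V2) would end the epoch.

Take an epoch that begins after more than $2\delta$ slots. All correct players stay active throughout it, so it can end only when they all have virtual outputs. They all adopt and store the log that ends this epoch, and so they all output. ∎

### 4.5 The exact thresholds

**Theorem 4.7.** *Let $k,t\ge1$, $n>2t$ and $s=\min(k,t)$. In the model of Section 2, the assertion that every task with a $(k,t)$-crash-robust protocol has a $(k,t)$-BFT protocol holds*

1. *with signatures, if and only if $n>2t+k/2$ or $n\ge3t$;*
2. *without signatures, if and only if $n>2t+k/2$ and $n>k+t+s$.*

*Proof.* Necessity is Theorem 3.4. For sufficiency, the condition of part 1 is (1), and the condition of part 2 implies both (1) and $h>k+s$. Lemma 4.1 therefore provides publishing, and Lemmas 4.5 and 4.6 show that $\vec\sigma'$ is $(k,t)$-BFT. ∎

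As an illustration, the theorem reduces the following guarantee to counting votes.

**Corollary 4.8.** *If $n>5t/2$, there is a protocol with signatures in which, despite $t$ Byzantine players, all correct players decide and compliant players decide at most two values. They decide a single value if fewer than $n-2t$ players deviate. If nobody deviates, that value is some player's input.*

*Proof.* Let each player run crash-tolerant consensus, vote once for the result, and decide a value on receiving $h$ votes for it. Without deviants, this terminates despite $t$ crashes and decides an input.

With $f\le t$ deviants, each decided value has at least $h-f$ of the $n-f$ compliant votes. We have $3(h-f)>n-f$ because $2n>5t$, and $2(h-f)>n-f$ when $f<n-2t$. So this protocol is $(t,t)$-crash-robust for the stated task, and Theorem 4.7 applies. ∎

## 5 Conclusion & Future Work

For deterministic protocols without baiting and with $n>2t$, we determined exactly when the exchange rate of [1] holds for every task. When $k=t$, it holds below two fifths of Byzantine players with signatures and below one third without them. One task shows that neither bound can be improved.

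Three questions remain open. The first is whether randomized protocols with a small probability of error have different thresholds. The second is the necessary cost of the trade, since our construction makes no attempt to save time or messages. The third is the signature-free threshold for $k<t$ when a crash may also destroy messages in transit, since our signature-free protocols rely on their delivery.
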